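\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Binit}{B_{\mathrm{init}}}
\newcommand{\Vinit}{V_{\mathrm{init}}}
\newcommand{\rinit}{r_{\mathrm{init}}}
\newcommand{\pw}{\pi_{\mathrm{wit}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A short proof of exact recovery in geometric community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hoeneveld, Otto and Sala showed that two polynomial-time algorithms, one greedy and one block-based, achieve exact recovery in the Geometric Hidden Community Model above the Chernoff--Hellinger threshold, under a witness-connectivity condition. We give a short, self-contained proof of their theorem, for both algorithms and in every dimension. The initialization is handled by a direct union bound, and the connectivity of the blocks by Menger's theorem in place of cluster counting and topology. We also show that in dimension at least two the greedy algorithm does not need witness connectivity, which answers one of their questions.
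\end{abstract}

\maketitle

\section{Introduction}

In a spatial network, each vertex interacts only with the vertices near it. An algorithm that looks for hidden communities must therefore carry what it learns in one place across the whole space, without letting its mistakes build up on the way. The usual scheme labels a small initial region by exhaustive search, propagates the labels outwards, and then revises each label once.

We consider this scheme in the Geometric Hidden Community Model (GHCM). Hoeneveld, Otto and Sala \cite{HOS} proved that two versions of it recover every label, even if a pair of communities can be told apart only at certain distances and only through certain \emph{witness} communities. Their proof is long, and it imports a topological proposition from \cite{GGNW} and a large-deviation lemma from \cite{GJ}. We prove the same theorem using only standard facts about Poisson processes and Menger's theorem. There are two main changes.

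\begin{itemize}
\item \textbf{Initialization by a union bound.}
The analysis in \cite{HOS} passes to a restricted likelihood estimator, treats labelings of low and high discrepancy by different methods, and uses all three assumptions of the theorem. We bound the error of the actual estimator by a geometric series, using only one of the assumptions.

\item \textbf{Connectivity by disjoint paths.}
In \cite{HOS}, connectivity of the usable blocks comes from counting clusters of bad blocks and from a result on separating sets in the discrete torus \cite[Proposition C.9]{GGNW}. We join nearby blocks by disjoint paths, which fail independently. This gives the required exponent directly.
\end{itemize}

The remaining estimates on neighborhoods are three instances of one exponential moment. Witness connectivity now serves only to supply each propagation step with enough information. A separate argument, which the main proof does not use, supplies this information to the greedy algorithm without that condition when $d\ge2$. This settles the first open problem of \cite[Section 6]{HOS} in those dimensions.

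\textbf{Related Work.}
The geometric stochastic block model is due to Sankararaman and Baccelli \cite{SB}. Abbe, Baccelli and Sankararaman \cite{ABS} gave a necessary condition for exact recovery, and Gaudio, Niu and Wei \cite{GNW} matched it by propagation and refinement. Gaudio, Guan, Niu and Wei \cite{GGNW} introduced the GHCM and determined its threshold under a distinctness assumption, which Gaudio and Guan \cite{GG} removed for two communities. Distance-dependent weights are treated in \cite{AKL,GJ}. The closest work is \cite{HOS}, which contains the only proof of Theorem~\ref{thm:main} known to us. From it we keep, and prove again, the comparison of popular labels in adjacent cubes, the crossing of an annulus by a chain of blocks, the count of weak witnesses, and the argument that errors do not accumulate. The last of these and the refinement step go back to \cite{GNW,GGNW}. Union bounds organized by cut size appear in \cite{ABBS,CSG}. Examining the two extreme points of a finite set is a familiar device for sumsets in ordered groups and for random geometric graphs \cite{Penrose}.

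\section{Model and Main Result}

Write $L=\log n$. We divide all lengths in \cite{HOS} by $L^{1/d}$, so that the visibility radius is a constant $r$. All model parameters are fixed as $n\to\infty$, and ``whp'' means with probability $1-o(1)$.

\begin{definition}[GHCM]
The vertex set $V$ is a Poisson process of intensity $\lambda L$ on the $d$-dimensional cubical torus of volume $n/L$. Vertices receive independent labels $\sigma^*(v)$ from a set $Z$ of $k\ge2$ communities, with probabilities $\pi_a>0$. Given positions and labels, the unordered pairs of vertices carry independent weights $X_{uv}\sim P_{\sigma^*(u)\sigma^*(v)}(\|u-v\|)$. The law $P_{ab}(y)=P_{ba}(y)$ has density $p_{ab}(\cdot\,;y)$ with respect to a $\sigma$-finite measure $\mu$, and is one fixed point mass for $y>r$. The observation $G$ consists of the positions and the weights.
\end{definition}

Let $\Omega$ be the group of \emph{permissible} permutations $\omega$ of $Z$, those with $\pi_{\omega(a)}=\pi_a$ and $P_{\omega(a)\omega(b)}(y)=P_{ab}(y)$ for all $a,b$ and almost every $y$. An estimator achieves \emph{exact recovery} if whp it equals $\omega\circ\sigma^*$ for some $\omega\in\Omega$.

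For $0<t<1$ and laws $P,Q$ with densities $p,q$, put $\phi_t(P,Q)=\int p^tq^{1-t}\,\mathrm d\mu$. This is at most $1$, with equality only for $P=Q$. Let $\nu_d$ be the volume of the unit ball. For a function $f$ of a label $w$ and a distance $y$, write
\[
\langle f\rangle=\lambda\nu_d\sum_{w\in Z}\pi_w\int_0^r f(w,y)\,d\,y^{d-1}\,\mathrm dy .
\]
The threshold is expressed through
\begin{equation}\label{eq:D}
D=\min_{a\ne b}\ \sup_{0<t<1}\big\langle 1-\phi_t(P_{aw}(y),P_{bw}(y))\big\rangle .
\end{equation}
In the notation of \cite{HOS}, $D=\lambda\nu_dr^d\min_{a\ne b}D_+(P_a\|P_b)$, where $D_+$ is the Chernoff--Hellinger divergence \cite{AS}.

\begin{assumption}[Witness connectivity]\label{ass:wit}
There are $\ell,\pw>0$ and closed intervals $I_{ab}\subseteq[0,r]$ of length $\ell$, for $a\ne b$, such that the sets
\[
W_{ab}=\{w\in Z: P_{aw}(y)\ne P_{bw}(y)\text{ for a.e. }y\in I_{ab}\}
\]
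satisfy $\sum_{w\in W_{ab}}\pi_w\ge\pw$, and $\lambda\nu_d\ell^d\pw$ exceeds $1$ if $d\ge2$ and exceeds $2$ if $d=1$.
\end{assumption}

This is \cite[Assumption 1]{HOS} with its maxima written as quantifiers. Our proof works for any admissible $\ell,\pw,I_{ab}$, including the optimal ones chosen there.

\begin{assumption}[Initialization separation]\label{ass:sep}
For some $\rinit\in(0,r]$ and $\Phi\in(0,1)$, we have $\phi_{1/2}(P_{aa}(y),P_{bb'}(y))\le\Phi$ for all $a$, all $b\ne b'$ and a.e.\ $y\le\rinit$.
\end{assumption}

\begin{assumption}[Bounded likelihood ratios]\label{ass:bdd}
For some $\rho>0$, we have $|\log(p_{ab}(x;y)/p_{a'b'}(x;y))|<\rho$ for all $a,b,a',b'$, all $x$ and all $y\le r$.
\end{assumption}

\begin{theorem}[{Achievability, \cite[Theorem 3]{HOS}}]\label{thm:main}
If Assumptions \ref{ass:wit}--\ref{ass:bdd} hold and $D>1$, then Algorithms A and B of Section~\ref{sec:alg} achieve exact recovery in polynomial time.
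\end{theorem}

\begin{theorem}\label{thm:extra}
For Algorithm A in dimension $d\ge2$, Theorem~\ref{thm:main} holds without Assumption~\ref{ass:wit}.
\end{theorem}

No estimator achieves exact recovery when $D<1$ \cite[Theorem 1]{GJ}, so the constant $1$ cannot be lowered.

\section{Exact Recovery Algorithms}\label{sec:alg}

We recall the two algorithms of \cite{HOS}. Let $N(u)$ be the set of vertices $v\ne u$ with $\|u-v\|\le r$, and abbreviate $P^{uv}_{ab}=P_{ab}(\|u-v\|)$ and $p^{uv}_{ab}=p_{ab}(X_{uv};\|u-v\|)$. Suppose that a set $S\subseteq V$ carries estimated labels $\hat\sigma$. To \emph{label $u$ from the source $S$} is to assign it
\[
\argmax_{a\in Z}\sum_{v\in S\cap N(u)}\log p^{uv}_{a\hat\sigma(v)} .
\]
The \emph{affinity information} that $S$ provides about $u$ is
\begin{equation}\label{eq:I}
\I_S(u)=\min_{a\ne b}\ \sup_{0<t<1}\sum_{v\in S\cap N(u)}-\log\phi_t\big(P^{uv}_{a\hat\sigma(v)},P^{uv}_{b\hat\sigma(v)}\big).
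\end{equation}
Ties are broken in a fixed order. The algorithms differ only in Phase II.

\medskip\noindent\textbf{Phase I.}
Let $\Binit=[-r,r]^d$ and $\Vinit=V\cap\Binit$. On $\Vinit$, let $\hat\sigma$ be the maximum a posteriori (MAP) labeling, that is, the map $\tau:\Vinit\to Z$ maximizing
\[
\pi(\tau)\prod_{\{u,v\}\subseteq\Vinit}p^{uv}_{\tau(u)\tau(v)},\qquad\text{where }\pi(\tau)=\prod_{v\in\Vinit}\pi_{\tau(v)} .
\]

\noindent\textbf{Phase II of Algorithm A.}
Let $S$ be the set of vertices labeled so far. Choose an unlabeled $u$ with the largest $\I_S(u)$ and label it from $S$. Repeat until $S=V$.

\medskip\noindent\textbf{Phase II of Algorithm B.}
Fix any $\chi>0$ such that
\begin{equation}\label{eq:chi}
\begin{cases}
\lambda\pw\ell(1-2\chi)>1, & d=1,\\[2pt]
\lambda\pw\ell^d\big(\nu_d(1-\tfrac32\sqrt d\,\chi^{1/d})^d-\chi\big)>1\ \text{ and }\ \tfrac32\sqrt d\,\chi^{1/d}<1, & d\ge2 .
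\end{cases}
\end{equation}
By Assumption~\ref{ass:wit}, every small $\chi$ qualifies. Tile the torus with cubical \emph{blocks} of volume $\ell^d\chi$; their diameter is less than $\ell$.\footnote{If these cubes do not tile the torus exactly, shrink them by a factor $1-o(1)$. For large $n$ this leaves $K$ unchanged, and all estimates below have room to absorb the change in volume.} Distinct blocks are \emph{close}, written $B\sim B'$, if every point of $B$ is within distance $\ell$ of every point of $B'$. Let $K$ be the number of blocks close to a given one; for $d=1$, count only those on one side, as in \cite[Lemma 16]{HOS}. Put $\alpha=\lambda\pw\ell^d\chi$ and $K_r=\lceil\nu_d(r+\sqrt d\,\ell\chi^{1/d})^d/(\ell^d\chi)\rceil$, and fix any
\begin{equation}\label{eq:delta}
0<\delta<\min\Big\{\frac{(\alpha K-1)^2}{8\alpha K^2},\ \frac{D-1}{4\rho K_r}\Big\}.
\end{equation}
A block is \emph{occupied} if it has at least $\delta L$ vertices. At the start, the occupied blocks contained in $\Binit$ count as \emph{processed}. A processed block $B$ is \emph{certified} if
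\begin{equation}\label{eq:cert}
|\{v\in V\cap B:\hat\sigma(v)\in W_{ab}\}|\ge\tfrac12\delta\pw L\qquad\text{for all }a\ne b .
\end{equation}
While some unprocessed occupied block is close to a certified block, process the first such block: label its unlabeled vertices, with the vertices of all certified blocks as the source. At the end, give the symbol $*$ to the vertices of unoccupied blocks.

\medskip\noindent\textbf{Phase III.}
Keeping $\hat\sigma$ fixed, label every vertex from the source $\{v:\hat\sigma(v)\in Z\}$ and output these labels.

\medskip
Phase I compares $k^{|\Vinit|}$ labelings, and this number is $n^{O(1)}$ whp and in expectation. The other phases evaluate polynomially many likelihoods and affinities. So both algorithms run in polynomial time in the sense of \cite{HOS}, and it remains to prove that they are correct.

\section{Proof Sketch}

The complete proofs are in the appendices.

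\textbf{Initialization.}
A labeling conflicts with the truth on a nearby pair of vertices if it wrongly splits or wrongly merges the pair. Each conflict multiplies the Chernoff bound for that labeling by at most $\Phi$. A labeling at Hamming distance $j$ from the nearest permutation of the truth has at least a constant times $jL$ conflicts, and there are only $(O(L))^j$ such labelings. Summing over $j$ gives a geometric series that tends to zero.

\textbf{Propagation.}
A block lacks witnesses with a probability $q$ such that $q^K=o(1/n)$. The closeness graph on the infinite lattice of blocks is $K$-connected, so two nearby blocks are joined by $K$ disjoint paths, all of which are obstructed with probability $O(q^K)$. Hence every block can be reached from $\Binit$ through blocks rich in witnesses. A chain arriving at $u$ has a block in each annulus of width $\ell$ within distance $r$ of $u$, and this gives information of order $L$. Each step therefore errs with polynomially small probability, and no neighborhood collects more than a bounded number of errors.

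\textbf{Refinement.}
Since $D>1$, the correct label of every vertex would win by a margin of order $L$ if the other labels were known. The errors and omissions of Phase II are too few to close this margin.

\section{Discussion and Open Problems}

In this proof, Assumption~\ref{ass:sep} alone gives the initialization, and Assumption~\ref{ass:bdd} limits the effect of a wrong label. Assumption~\ref{ass:wit} is built into the definition of Algorithm B, but Theorem~\ref{thm:extra} shows that Algorithm A can do without it for $d\ge2$, as the simulations in \cite{HOS} suggested. For $d=1$ some further condition is necessary: recovery is impossible if $\lambda r<1$ and $|\Omega|\ge2$ \cite[Theorem 1]{GJ}, and this can happen with $D>1$. We leave open how far Assumptions~\ref{ass:sep} and~\ref{ass:bdd} can be weakened.

\appendix

\section{Preliminaries}

Throughout, $n$ is large. Almost surely no distance between vertices falls in a null set excluded in the assumptions, so we ignore these sets.

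For a Poisson process $\xi$ with finite intensity measure $\Pi$, we use the Mecke equation and the exponential formula \cite{LP}: for measurable $f\ge0$ and bounded measurable $g$,
\[
\E\sum_{z\in\xi}f(z,\xi)=\int\E f(z,\xi\cup\{z\})\,\Pi(\mathrm dz),\qquad
\E\exp\sum_{z\in\xi}g(z)=\exp\int(e^g-1)\,\mathrm d\Pi .
\]
We also use two Chernoff bounds. For $0<y<x$,
\begin{equation}\label{eq:poi}
\P(\operatorname{Poisson}(xL)<yL)\le n^{-(\sqrt x-\sqrt y)^2}.
\end{equation}
For independent $X_i\sim Q_i$, laws $P_i$, $0<t<1$ and $s>0$, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\P\Big(\prod_i\frac{p_i(X_i)}{q_i(X_i)}\ge s\Big)\le s^{-t}\prod_i\phi_t(P_i,Q_i).
\end{equation}
Finally, we use Menger's theorem \cite[Sections 3.3 and 8.4]{Diestel}: if two nonadjacent vertices of a possibly infinite graph cannot be separated by deleting fewer than $K<\infty$ other vertices, then they are joined by $K$ paths with disjoint interiors.

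Put $h_{ab}(u,v)=-\log\phi_{1/2}(P^{uv}_{a\sigma^*(v)},P^{uv}_{b\sigma^*(v)})\ge0$.

\begin{lemma}[Neighborhoods]\label{lem:nbhd}
Suppose that Assumption~\ref{ass:bdd} holds and $D>1$. For each $\kappa>0$ there are $C,\gamma>0$ such that whp every $u\in V$ satisfies:
\begin{enumerate}
\item[(i)] $|N(u)|+1\le CL$;
\item[(ii)] for all $a\ne b$, fewer than $\kappa L$ vertices $v\in N(u)$ have $0<h_{ab}(u,v)<\gamma$;
\item[(iii)] for $a=\sigma^*(u)$ and all $b\ne a$, $\ \sum_{v\in N(u)}\log\big(p^{uv}_{b\sigma^*(v)}/p^{uv}_{a\sigma^*(v)}\big)<-\frac12(D-1)L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a label $a_0$ and a bounded function $g(w,y,x)$. By the Mecke equation, Markov's inequality and the exponential formula, the expected number of vertices $u$ of label $a_0$ with $\sum_{v\in N(u)}g(\sigma^*(v),\|u-v\|,X_{uv})\ge sL$ is at most
\[
\lambda n^{1-s+\Lambda},\qquad\text{where }\Lambda=\Big\langle\int(e^{g(w,y,x)}-1)\,p_{a_0w}(x;y)\,\mu(\mathrm dx)\Big\rangle .
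\]
In each case we make the exponent negative. For (i), take $g=1$ and $s$ large. For (ii), take $g=(2/\kappa)\mathbf 1\{0<h_{ab}<\gamma\}$ and $s=2$; then $\Lambda\to0$ as $\gamma\to0$, by dominated convergence. For (iii), take $a_0=a$, $g=t\log(p_{bw}/p_{aw})$ and $s=-t(D-1)/2$. By \eqref{eq:D} we can choose $t\in(0,1)$ so that $\Lambda<-(D+1)/2$.
\end{proof}

\section{Exact recovery on the initial set}\label{app:init}

In this section $\sigma$ is the restriction of $\sigma^*$ to $\Vinit$.

\begin{proposition}\label{prop:init}
Under Assumption~\ref{ass:sep}, Phase I whp returns $\omega\circ\sigma$ for some $\omega\in\Omega$.
\end{proposition}

A \emph{conflict} of $\tau:\Vinit\to Z$ is a pair of vertices within distance $\rinit$ that have equal labels under exactly one of $\sigma$ and $\tau$. Let $j(\tau)$ be the least Hamming distance from $\tau$ to $\omega\circ\sigma$, over \emph{all} permutations $\omega$ of $Z$.

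\begin{lemma}[Conflicts]\label{lem:conf}
There is $c_0>0$ such that whp every $\tau$ has at least $c_0\,j(\tau)L$ conflicts.
\end{lemma}

\begin{proof}
Cut $\Binit$ into a fixed number of equal cubes, so small that points in the same or in face-adjacent cubes are within distance $\rinit$. For suitable constants $C_0,\eta>0$, whp $|\Vinit|\le C_0L$ and every cube has at least $k\eta L$ vertices of every community. Given $\tau$, choose for each cube $A$ and community $a$ a \emph{group} of at least $\eta L$ vertices of community $a$ in $A$ that share a $\tau$-label, say $f_A(a)$.

If some $f_A$ is not injective, or if $f_A\ne f_{A'}$ for two adjacent cubes, then all pairs between some two groups are conflicts. There are at least $\eta^2L^2\ge(\eta^2/C_0)j(\tau)L$ of them. Otherwise all the $f_A$ equal one permutation $\omega$. Each vertex $v$ with $\tau(v)\ne\omega(\sigma(v))$ then lies in no group, and conflicts with the whole group of its own cube and community. This gives at least $\eta\,j(\tau)L$ conflicts.
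\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
Given $\Vinit$ and $\sigma$, by \eqref{eq:chernoff} the MAP equals $\tau$ with probability at most
\[
R(\tau)=\sqrt{\frac{\pi(\tau)}{\pi(\sigma)}}\prod_{\{u,v\}\subseteq\Vinit}\phi_{1/2}\big(P^{uv}_{\tau(u)\tau(v)},P^{uv}_{\sigma(u)\sigma(v)}\big).
\]
It suffices to show that the sum of $R(\tau)$ over $\tau\notin\{\omega\circ\sigma:\omega\in\Omega\}$ tends to $0$ in probability.

First let $\tau=\omega\circ\sigma$ for a permutation $\omega\notin\Omega$. Condition on $M=|\Vinit|$, which tends to infinity in probability; the labeled points are then i.i.d. If $\omega$ does not preserve $\pi$, the square root has mean $(\sum_a\sqrt{\pi_a\pi_{\omega(a)}})^M$, and the base is less than $1$. If $\omega$ preserves $\pi$, the square root equals $1$, and we keep only the factors of $\lfloor M/2\rfloor$ disjoint pairs. These are i.i.d., and their mean is a constant less than $1$, because $\omega\notin\Omega$ and the distance between two uniform points of $\Binit$ has positive density on $(0,r)$. In both cases $R(\omega\circ\sigma)\to0$ in probability. We have also shown that whp $\pi(\omega\circ\sigma)\le\pi(\sigma)$ for every permutation $\omega$.

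Now let $j\ge1$. At most $k!\,(k|\Vinit|)^j$ labelings have $j(\tau)=j$. By the last inequality, each has $\pi(\tau)/\pi(\sigma)\le\pi_{\min}^{-j}$, where $\pi_{\min}=\min_a\pi_a$. By Assumption~\ref{ass:sep} and the symmetry of $\phi_{1/2}$, each conflict contributes a factor at most $\Phi$ to $R(\tau)$. So by Lemma~\ref{lem:conf}, whp
\[
\sum_{\tau:\,j(\tau)\ge1}R(\tau)\le k!\sum_{j\ge1}\Big(kC_0L\,\pi_{\min}^{-1/2}\,\Phi^{c_0L}\Big)^j=o(1).\qedhere
\]
\end{proof}

The proposition remains true if Phase I uses the posterior given all of $G$. Indeed, it implies that this posterior whp puts mass $1-o(1)$ on the $\Omega$-orbit of $\sigma$, and an orbit has at most $k!$ elements, so it contains the mode.

\section{Propagation proof}

For $\omega\in\Omega$, the pair $(G,\omega\circ\sigma^*)$ has the same law as $(G,\sigma^*)$. Hence the probability that Phases II and III, started from $\omega\circ\sigma^*$ on $\Vinit$, fail to output $\omega\circ\sigma^*$ is the same for all $\omega\in\Omega$. By Proposition~\ref{prop:init} and a union bound over $\Omega$, it suffices to show that this probability is $o(1)$. \emph{From now on, Phase II starts from the true labels on $\Vinit$.}

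\subsection{Block structure}
We use the blocks in the analysis of both algorithms. A block is \emph{good} if, for all $a\ne b$, it has at least $\delta L$ vertices with true label in $W_{ab}$. Good blocks are occupied, and different blocks are good independently. Let $B_0\subseteq\Binit$ be the block containing the origin. A \emph{chain to $B$} is a sequence $B_0\sim B_1\sim\dots\sim B_j=B$.

\begin{lemma}[Good chains]\label{lem:chain}
Whp all blocks contained in $\Binit$ are good, and for every block $B$ there is a chain to $B$ in which $B_0,\dots,B_{j-1}$ are good.
\end{lemma}

\begin{proof}
We first check that $\alpha K>1$. For $d=1$ we have $K=\lfloor1/\chi\rfloor-1$, so $K\chi\ge1-2\chi$. For $d\ge2$, a block and the blocks close to it cover the ball of radius $\ell(1-\frac32\sqrt d\,\chi^{1/d})$ about its center, so $(K+1)\chi\ge\nu_d(1-\frac32\sqrt d\,\chi^{1/d})^d$. In both cases \eqref{eq:chi} gives $\alpha K>1$. In particular $K\ge1$, so face-adjacent blocks are close. By \eqref{eq:delta}, $\delta<\alpha$ and
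\[
K(\sqrt\alpha-\sqrt\delta)^2>\alpha K-2K\sqrt{\alpha\delta}>\alpha K-(\alpha K-1)=1 .
\]
Thus, by \eqref{eq:poi}, the probability $q$ that a block is not good satisfies $q^K=o(1/n)$. The first assertion follows, since $\Binit$ contains $O(1)$ blocks.

Consider the closeness graph of the infinite tiling, with sites indexed by $\mathbb Z^d$. We claim that it stays connected when a set $F$ of fewer than $K$ sites is deleted. For $d=1$, consecutive surviving sites differ by at most $K$ and so are close. For $d\ge2$, the sites outside a box containing $F$ lie in one component, so any other component is finite. Order $\mathbb Z^d$ lexicographically. The $K/2$ later neighbors of the last site of that component lie in $F$, and so do the $K/2$ earlier neighbors of its first site. This forces $|F|\ge K$ and proves the claim.

By Menger's theorem, two sites at graph distance two are joined by $K$ paths with disjoint interiors. Up to translation there are finitely many such pairs, so the paths can be taken of bounded length, and they embed in the torus. The probability that each of the $K$ interiors contains a block that is not good is $O(q^K)=o(1/n)$. Hence whp any two blocks at graph distance two are joined by a path with good interior.

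Let $\mathcal C$ be the component of $B_0$ among the good blocks. A path with good interior that starts in $\mathcal C$ ends within graph distance one of $\mathcal C$. So no block is at distance exactly two from $\mathcal C$, and therefore every block is within distance one.
\end{proof}

\subsection{Almost exact recovery in Phase II}
View Phase II as a sequence of steps, each labeling one vertex. A state of the algorithm is \emph{$m$-clean} if, for every $u\in V$, at most $m$ of the labels assigned so far in $N(u)\cup\{u\}$ are wrong. Each block then contains at most $m$ wrong labels.

Let $\I^*_S(u)$ be \eqref{eq:I} computed with $\sigma^*$ in place of $\hat\sigma$. By Assumption~\ref{ass:bdd}, every summand in \eqref{eq:I} lies in $[0,\rho]$, so $|\I_S(u)-\I_S^*(u)|\le\rho m$ in an $m$-clean state. In such a state, the vertex $u$ chosen by Algorithm A therefore satisfies
\begin{equation}\label{eq:greedy}
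\I^*_S(u)\ge\max_{u'\in V\setminus S}\I^*_S(u')-2\rho m .
\end{equation}

\begin{lemma}[Enough information]\label{lem:info}
There is $c>0$ such that, for each fixed $m$, whp $(V,\sigma^*)$ has the following properties, whatever the weights are.
\begin{enumerate}
\item[(a)] If either algorithm labels $u$ from $S$ in an $m$-clean state, then $\I^*_S(u)\ge cL$.
\item[(b)] If Algorithm B leaves its loop in an $m$-clean state, all occupied blocks are processed.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=\delta\pw/8$, assume the conclusions of Lemmas~\ref{lem:nbhd}(ii) and~\ref{lem:chain}, and let $c=\kappa\gamma$. For Algorithm A, call a block certified if all its vertices are labeled and \eqref{eq:cert} holds. In an $m$-clean state, a fully labeled good block satisfies \eqref{eq:cert}, because $\delta L-m\ge4\kappa L$.

Call an unlabeled vertex $u$ \emph{accessible} if there is a chain to its block in which $B_0,\dots,B_{j-1}$ are certified. We show that then $\I^*_S(u)\ge2cL$ for the current source $S$, which contains the vertices of all certified blocks. Fix $a\ne b$ and write $I_{ab}=[s-\ell,s]$. The closed ball of radius $s$ about $u$ contains $B_{j-1}$, as $s\ge\ell$. It does not contain $B_0$, as $\|u\|>r\ge s$. Let $B_i$ be the first block of the chain that it contains. Some point of $B_{i-1}$ is farther than $s$ from $u$, so the distance from $u$ to each point of $B_i$ lies in $I_{ab}$. Since $B_i$ is certified, at least $4\kappa L-m\ge3\kappa L$ of its vertices $v$ have $\sigma^*(v)\in W_{ab}$, and hence $h_{ab}(u,v)>0$. By Lemma~\ref{lem:nbhd}(ii), at least $2\kappa L$ of them have $h_{ab}(u,v)\ge\gamma$. Taking $t=1/2$ gives $\I^*_S(u)\ge2cL$.

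For Algorithm A, take a chain from Lemma~\ref{lem:chain} to a block with an unlabeled vertex. The first block of this chain that is not fully labeled contains an accessible vertex. So (a) follows from \eqref{eq:greedy}.

For Algorithm B, the blocks contained in $\Binit$ are certified at the start and form a box containing $B_0$. Each block processed later is close to a block that is already certified. By induction, every vertex is accessible when it is labeled, which gives (a). If an occupied block is unprocessed, take a chain to it from Lemma~\ref{lem:chain}. The first unprocessed block of this chain is occupied and follows a certified block, so the loop continues. This gives (b).
\end{proof}

\begin{proposition}[Uniform error bound]\label{prop:err}
For $m=\lceil1/c\rceil$, whp every state of Phase II is $m$-clean.
\end{proposition}

\begin{proof}
Condition on a value of $(V,\sigma^*)$ that satisfies $|V|\le2\lambda n$, Lemma~\ref{lem:nbhd}(i) and Lemma~\ref{lem:info}(a). Call a step \emph{faulty} if it starts from an $m$-clean state and assigns a wrong label. The weights read in earlier steps determine the state, the next vertex $u$ and its source $S$. None of them is incident to $u$, so the weights $X_{uv}$ keep their independent laws given the past. If a faulty step chooses $b$ instead of $a=\sigma^*(u)$, then by Assumption~\ref{ass:bdd},
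\[
\sum_{v\in S\cap N(u)}\log\big(p^{uv}_{b\sigma^*(v)}/p^{uv}_{a\sigma^*(v)}\big)\ge-2\rho m .
\]
By \eqref{eq:chernoff}, this has conditional probability at most $e^{2\rho m-\I^*_S(u)}$. So, given the past, each step is faulty with probability at most $\varepsilon=ke^{2\rho m}n^{-c}$.

Fix $v\in V$ and list, in order, the steps that label a vertex of $N(v)\cup\{v\}$. There are at most $CL$ of them, and the past determines whether a step joins the list. By successive conditioning, any $m+1$ prescribed positions in the list are all filled by faulty steps with probability at most $\varepsilon^{m+1}$. At the first state that is not $m$-clean, some such list contains $m+1$ faulty steps. The probability of this is at most $2\lambda n(CL\varepsilon)^{m+1}=o(1)$, since $c(m+1)>1$.
\end{proof}

\section{Refinement}\label{app:ref}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:err} and Lemma~\ref{lem:info}(b), whp Phase II ends with at most $m$ wrong labels from $Z$ in each $N(u)$, and only vertices of unoccupied blocks lack a label from $Z$. The blocks that meet $N(u)$ lie in a ball of radius $r+\sqrt d\,\ell\chi^{1/d}$, so there are at most $K_r$ of them. By \eqref{eq:delta}, at most $K_r\delta L<(D-1)L/(4\rho)$ labels are missing from $N(u)$. For Algorithm A none is missing.

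A wrong label changes the sum in Lemma~\ref{lem:nbhd}(iii) by at most $2\rho$, and a missing label changes it by at most $\rho$. Hence whp, for all $u$ and all $b\ne\sigma^*(u)$, the Phase III score of $b$ minus that of $\sigma^*(u)$ is at most
\[
-\tfrac12(D-1)L+2\rho m+\tfrac14(D-1)L<0 .
\]
So Phase III outputs $\sigma^*$.
\end{proof}

\section{Propagation without witness connectivity}

This section is needed only for Theorem~\ref{thm:extra}.

\begin{lemma}\label{lem:cut}
Suppose that $d\ge2$, $D>1$, and Assumptions~\ref{ass:sep} and~\ref{ass:bdd} hold. There is $c_1>0$ such that whp, for every $S$ with $\Vinit\subseteq S\subsetneq V$, some $u\in V\setminus S$ has $\I^*_S(u)\ge c_1L$.
\end{lemma}

\begin{proof}
\emph{Walls.} Tile the torus with cubical \emph{cells} whose side tends to a positive constant, so small that points in the same or in face-adjacent cells are within distance $\rinit$. A cell is \emph{full} if it has at least $\eta L$ vertices of each community. By \eqref{eq:poi}, for small $\eta>0$ a cell fails to be full with probability at most $n^{-\eta}$. Fix integers $M>1/\eta$ and $T$ such that $T$ cell sides exceed $r$. A \emph{window} is a cube of $(2MT+1)^d$ cells. Whp every window has fewer than $M$ cells that are not full, and the window centered at the cell of the origin has none.

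A \emph{wall} consists of $T$ consecutive layers of a window, orthogonal to a coordinate axis, all of whose cells are full. Any $MT$ consecutive layers of a window contain a wall. Walls of different directions in a window meet, so, as $d\ge2$, the walls of a window form a face-connected set. Two windows that differ by a shift of one cell share $2MT$ layers, and hence a wall. The union of all walls is therefore face-connected, and it contains the cell of the origin.

\emph{Enclosure.} Let $c_1=\min\{\eta\log(1/\Phi),(D-1)/5\}$, and suppose that some $S$ violates the conclusion. If $v$ has label $a$ and $\|u-v\|\le\rinit$, then $h_{ab}(u,v)\ge\log(1/\Phi)$ for all $b\ne a$, by Assumption~\ref{ass:sep}. So if $S$ contains the vertices of a full cell, it contains the vertices of every face-adjacent cell. The cell of the origin lies in $\Binit$, so $S$ contains the vertices of all walls.

Take a vertex outside $S$. The window centered at its cell has a wall on each of the $2d$ sides of that cell. These walls enclose a box $A$, and they cover all points outside $A$ within distance $r$ of it. Among the vertices of $A$ outside $S$, let $u$ and $u'$ have the smallest and the largest first coordinate; possibly $u=u'$. All neighbors of $u$ to its left, and all neighbors of $u'$ to its right, belong to $S$. Hence, for some $a\ne b$ and $a'\ne b'$,
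\begin{equation}\label{eq:Y}
Y:=\sum_{v\in N(u),\,v_1<u_1}h_{ab}(u,v)+\sum_{v\in N(u'),\,v_1>u'_1}h_{a'b'}(u',v)<2c_1L ,
\end{equation}
where coordinates are taken locally around the window.

\emph{Two half-balls.} Fix positions $u,u'$ in a common window with $u_1\le u_1'$. The two half-balls in \eqref{eq:Y} are disjoint and contain neither $u$ nor $u'$. By Cauchy--Schwarz, $\phi_{1/2}^2\le\phi_t\phi_{1-t}\le\phi_t$, so \eqref{eq:D} gives $\langle1-e^{-2h_{ab}}\rangle\ge D$. The exponential formula now yields $\E e^{-2Y}\le n^{-D/2}n^{-D/2}$, and \eqref{eq:Y} has probability at most $n^{4c_1-D}$. Apply the Mecke equation, once for $u=u'$ and twice for $u\ne u'$. The expected number of pairs of vertices in a common window that satisfy $u_1\le u_1'$ and \eqref{eq:Y} is $O(nL\cdot n^{4c_1-D})=o(1)$. So whp no such $S$ exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extra}]
Lemma~\ref{lem:cut} and \eqref{eq:greedy} give Lemma~\ref{lem:info}(a) for Algorithm A, with $c=c_1/2$. For this algorithm, Propositions~\ref{prop:init} and~\ref{prop:err} and the argument of Appendix~\ref{app:ref} make no other use of Assumption~\ref{ass:wit}.
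\end{proof}

\end{document}
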